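\documentclass[conference,onecolumn,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bm}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Batch Universal Prediction for Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch regret measures how well a predictor trained on $n$ sequences of length $\ell$ predicts a new one. We study it over finite alphabets without assuming that the data come from the model class, through the minimax leave-one-out regret $R_n$ on a worst-case corpus. For every class, we bound $R_n$ above and below in terms of a square-root analogue $B_m$ of Shtarkov's sum. The running maximum of $(n+1)R_n$ lies between $\frac12$ and $8$ times that of $B_m$. We then bound $B_m$ by the Hilbert series of the class. It follows that $R_n=O(d\log(2g)/n)$ whenever the batch probabilities are polynomials of degree $g$ in $d$ parameters, with no factor $\log n$ and no regularity condition. This covers hidden Markov models, and is tight for Markov sources on at least three letters with long enough batches. Finally, $R_n=(1+o(1))\,d\log(1+1/n)$ as $n\ell\to\infty$ for memoryless sources, and for first-order Markov sources with a uniform first symbol and transition probabilities bounded away from zero.
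\end{abstract}

\section{Introduction}
A universal predictor has to do nearly as well as the best member of a class of models. Under logarithmic loss, the classical theory has two halves \cite{merhav}. If the data are generated by a member of the class, the minimax regret is a channel capacity. If the data are arbitrary, it is the logarithm of Shtarkov's sum \cite{shtarkov}.

Language models are trained on many sequences and tested on a new one. To describe this, Bondaschi and Gastpar introduced \emph{batch regret} \cite{bg1}. They computed its asymptotics for binary memoryless and Markov sources and identified its minimax value with a conditional capacity \cite{bg1,bg2,bg3}. These results belong to the first half of the theory. Text is not generated by a Markov chain, however, and the assumption matters: we will see that the add-constant predictor of \cite{bg1} can have regret linear in the batch length without it. This paper develops the second half.

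Formally, let $\mathcal X$ be an alphabet of $k\ge2$ letters. A \emph{batch} is an element of $\Omega=\mathcal X^\ell$, and a class $\cP$ is any nonempty set of distributions on $\Omega$. A predictor maps $n$ training batches $\bm x^n=(\bm x_1,\dots,\bm x_n)$ to a distribution $\hat p(\cdot|\bm x^n)$ on $\Omega$. The batch regret of \cite{bg1} is
\begin{equation}\label{eq:e}
e_p(\hat p)=\E\log\frac{p(\bm X_{n+1})}{\hat p(\bm X_{n+1}|\bm X^n)},
\end{equation}
where the batches are i.i.d.\ with law $p\in\cP$. We call this the \emph{well-specified} case. To treat arbitrary data, we let every batch of a corpus serve in turn as the test batch.

\begin{dfn}
For a corpus $\bm x^{n+1}\in\Omega^{n+1}$, let $\bm x_{-i}$ be the corpus with $\bm x_i$ removed. The minimax \emph{worst-case batch regret} of $\cP$ is
\begin{equation}\label{eq:def}
R_n\triangleq\inf_{\hat p}\ \max_{\bm x^{n+1}}\ \sup_{p\in\cP}\ \frac1{n+1}\sum_{i=1}^{n+1}\log\frac{p(\bm x_i)}{\hat p(\bm x_i|\bm x_{-i})}.
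\end{equation}
The minimax \emph{agnostic batch regret} $\bar R_n$ is $\inf_{\hat p}\sup e_p(\hat p)$, where the supremum is over $p\in\cP$ and over i.i.d.\ batches with an arbitrary law on $\Omega$.
\end{dfn}

Taking expectations in \eqref{eq:def} bounds \eqref{eq:e} under every exchangeable law. Hence $R_n\ge\bar R_n$, and $\bar R_n$ is at least the well-specified minimax batch regret.

Our main object is the following quantity.
\begin{dfn}
Let $M_m(\bm x^m)=\sup_{p\in\cP}\prod_{i=1}^m p(\bm x_i)$. The \emph{square-root complexity} of $\cP$ is
\begin{equation}\label{eq:B}
B_m\triangleq2\log\max_q\sum_{\bm x^m}\sqrt{q^{\otimes m}(\bm x^m)\,M_m(\bm x^m)},
\end{equation}
where $q$ ranges over all distributions on $\Omega$.
\end{dfn}

We show that $B_m$ plays the part of Shtarkov's sum in batch prediction. For every class and every $N\ge1$,
\begin{equation}\label{eq:main}
\frac12\max_{1\le m\le N}B_m\ \le\ \max_{0\le n<N}(n+1)R_n\ \le\ 8\max_{1\le m\le N}B_m .
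\end{equation}
In particular, $R_n=O(1/n)$ if and only if $B_m$ is bounded. We then prove that $B_m$ is bounded for every polynomially parametrized class, and find the leading constant of $R_n$ for memoryless sources and for Markov sources with a uniform first symbol and uniformly positive transitions.

\emph{Remark.} For $n=0$, \eqref{eq:def} is Shtarkov's regret $\log\sum_{\bm x}M_1(\bm x)$. By Cauchy--Schwarz, $B_m\le\log\sum_{\bm x^m}M_m(\bm x^m)$, with equality for $m=1$. Taking $q\in\cP$ shows that $B_m\ge0$.

\emph{Notation.} Logarithms are natural, $D$ is relative entropy, $H$ is entropy, and $|\cdot|$ is the Euclidean norm. We set $0^0=1$. The regret against a model that gives probability zero to the data is $-\infty$, so in upper bounds we assume that all batches lie in the support of $p$.

\subsection{Related work}
The leave-one-out criterion is not new. It was used by Forster and Warmuth \cite{forster}, and studied as a minimax problem for individual data by Fogel and Feder \cite{ff1,ff2}. They obtained the value $(k-1)/n+o(1/n)$ for memoryless sources with $\ell=1$, and bounds of order $\log n/n$ for VC classes. Vituri and Feder \cite{vituri} express the misspecified stochastic batch regret as a maximum over priors.

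The standard route to batch bounds for a general class is the progressive mixture \cite{yang,catoni}. It divides a cumulative regret by $n+1$, and so gives order $d\log(n\ell)/n$ for parametric sources. Removing $\log n$ is difficult even for mixtures of $d$ known distributions. There the well-specified rate $d/n$ was obtained only recently by Compton \emph{et al.} \cite{compton}, whose extensions to misspecified data carry extra logarithmic factors. On finite sample spaces, Corollary \ref{cor:poly} gives this rate for arbitrary data as its degree-one case.

Fractional powers of likelihood ratios are a familiar tool for upper bounds on risk \cite{zhang}, and Gr\"unwald and Mehta \cite{gm} connect them to Shtarkov integrals. Here \eqref{eq:B} gives both bounds, for individual data. The proof of Theorem \ref{thm:hilbert} combines the low-degree expansion of a likelihood ratio \cite{kwb} with barycentric spanners \cite{ak}.

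The predictor of Section IV applies to whole batches the rule known as predictive NML \cite{ff3} or the sample minmax predictor \cite{mg}. Its normalizing sum appears in work on multinomial concentration \cite{agrawal,guo}. The two constants in Theorem \ref{thm:markov} occur for the Gaussian location model in \cite{mg}. Down-weighting of training counts is studied in \cite{reznik}, and the lower bound in Theorem \ref{thm:hmm} adapts an embedding of Han, Jana and Wu \cite{hjw}.

\subsection{Overview}
Section II proves \eqref{eq:main} with an explicit predictor. Section III bounds $B_m$ for algebraic classes. Sections IV and V treat memoryless and Markov sources, and the asymptotic calculations are in the Appendix. The results of Sections II and III hold for any finite set $\Omega$, with constants independent of its size. We make no claim of computational efficiency for the predictor of Section II.

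\section{Arbitrary classes}
It is enough to bound $e_p(\hat p)$ for all exchangeable $\bm X^{n+1}$. Indeed, apply such a bound to a uniformly random ordering of a fixed corpus, and replace $\hat p$ by its average over the orderings of the training batches. By Jensen's inequality, the averaged predictor satisfies the same bound in the sense of \eqref{eq:def}.

We first record the usual progressive mixture step.

\begin{lem}\label{lem:otb}
Let $\bm X^{n+1}$ be exchangeable, let $t+m\le n+1$, and let $\nu$ be a distribution on $\Omega^m$ determined by $\bm X^t$. Put
\begin{equation}\label{eq:prog}
q'(\bm y)=\frac1m\sum_{s=0}^{m-1}\nu(\bm y\,|\,\bm X_{t+1},\dots,\bm X_{t+s}),
\end{equation}
where the $s$-th term is the conditional law of coordinate $s+1$ given the first $s$. Then $q'$ is determined by $\bm X^{t+m-1}$, and
\begin{equation}
e_p(q')\le\frac1m\,\E\log\frac{p^{\otimes m}(\bm X_{t+1},\dots,\bm X_{t+m})}{\nu(\bm X_{t+1},\dots,\bm X_{t+m})}.
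\end{equation}
\end{lem}
\begin{IEEEproof}
Expand the right-hand side by the chain rule. In the $s$-th term, exchangeability allows us to replace $\bm X_{t+s+1}$ by $\bm X_{n+1}$. Then use the concavity of the logarithm.
\end{IEEEproof}

The naive choice is $t=0$, $m=n+1$ and $\nu\propto M_{n+1}$. It pays the full Shtarkov regret of the corpus, which is the source of the factor $\log n$. Suppose instead that a preliminary predictor $q$ is available. We use the geometric mean of $q^{\otimes m}$ and the maximized likelihood,
\begin{equation}\label{eq:tilt}
\nu_q(\bm x^m)\propto\sqrt{q^{\otimes m}(\bm x^m)\,M_m(\bm x^m)}.
\end{equation}
One such step halves the regret of $q$ and adds $B_m/2m$. The same distribution, used as a source of corpora, gives the lower bound.

\begin{thm}\label{thm:main}
Let $\cP$ be any class, let $n\ge0$, and put $m_j=\big\lceil\frac{n+1}{j(j+1)}\big\rceil$. For every $m\ge\max(2n,1)$,
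\begin{equation}\label{eq:sandwich}
\frac{B_m}{m}\ \le\ R_n\ \le\ \sum_{j=1}^\infty2^{-j}\,\frac{B_{m_j}}{m_j}.
\end{equation}
\end{thm}
\begin{IEEEproof}
\emph{Upper bound.} Fix $p\in\cP$ and an exchangeable law. Let $q$ be determined by $\bm X^t$, take any $m$ with $t+m\le n+1$, and let $q'$ be obtained from $\nu_q$ by \eqref{eq:prog}. The normalizing constant in \eqref{eq:tilt} is at most $e^{B_m/2}$, and $M_m\ge p^{\otimes m}$. Hence
\begin{equation}\label{eq:half}
\log\frac{p^{\otimes m}}{\nu_q}\le\frac12\log\frac{p^{\otimes m}}{q^{\otimes m}}+\frac{B_m}2 .
\end{equation}
By exchangeability, $\E\log(p/q)(\bm X_{t+s})=e_p(q)$ for $1\le s\le m$. Lemma \ref{lem:otb} therefore gives
\begin{equation}\label{eq:rec}
e_p(q')\le\frac12\,e_p(q)+\frac12\,\frac{B_m}{m},
\end{equation}
and the step uses $m-1$ new training batches. If $q$ is positive on the support of $p$, then all the conditional laws used are defined and $q'$ is positive there too. Undefined laws may be chosen arbitrarily.

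Choose $J$ with $m_j=1$ for all $j>J$. Start from $q\propto M_1$, which uses no data and has $e_p(q)\le B_1$. Apply the step with $m=m_J,m_{J-1},\dots,m_1$, in this order. There are enough training batches, because
\begin{equation}
\sum_j(m_j-1)=\sum_j\Big\lfloor\frac n{j(j+1)}\Big\rfloor\le n .
\end{equation}
The construction does not depend on $p$. By \eqref{eq:rec}, its regret is at most $2^{-J}B_1+\sum_{j\le J}2^{-j}B_{m_j}/m_j$, which equals the right-hand side of \eqref{eq:sandwich}.

\emph{Lower bound.} Let $m\ge\max(2n,1)$, so that $m\ge n+1$. Let $q$ attain the maximum in \eqref{eq:B}, and draw $\bm X^m$ from $\nu_q$. This law is exchangeable, so $H_s=H(\bm X_s|\bm X^{s-1})$ is nonincreasing in $s$. On its support, $\log M_m=B_m+2\log\nu_q-\log q^{\otimes m}$. Since $-\E\log q(\bm X_1)\ge H_1$,
\begin{align}
\E\log M_m(\bm X^m)&\ge B_m-2H(\bm X^m)+mH_1\notag\\
&\ge B_m+(m-2n)H_1-2(m-n)H_{n+1}\notag\\
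&\ge B_m-mH_{n+1}.\label{eq:ent}
\end{align}
The second line uses $H(\bm X^m)\le nH_1+(m-n)H_{n+1}$, and the third uses $m\ge2n$.

For each $p$, the average of $\log p(\bm X_i)$ over $i\le m$ is the mean of its averages over all subsets of size $n+1$. Taking suprema and then expectations gives $\frac1m\E\log M_m\le\frac1{n+1}\E\log M_{n+1}$. Finally, every predictor satisfies $-\E\log\hat p(\bm X_i|\bm X_{-i})\ge H_{n+1}$ on the random corpus $\bm X^{n+1}$. With \eqref{eq:ent}, this yields
\begin{equation}
R_n\ge\frac1{n+1}\E\log M_{n+1}+H_{n+1}\ge\frac{B_m}m .
\end{equation}
\end{IEEEproof}

\begin{cor}\label{cor:char}
Inequality \eqref{eq:main} holds for every class. Moreover, if $c\,\varphi(m)\le B_m\le C\varphi(m)$ for all $m$, where $c,C>0$ and $\varphi\ge0$ is nondecreasing, then for all $n\ge0$
\begin{equation}
\frac c2\,\frac{\varphi(n+1)}{n+1}\le R_n\le8C\,\frac{\varphi(n+1)}{n+1}.
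\end{equation}
\end{cor}
\begin{IEEEproof}
Both upper bounds follow from $\frac{n+1}{j(j+1)}\le m_j\le n+1$ and $\sum_j2^{-j}j(j+1)=8$. For the lower bound in \eqref{eq:main}, take $n=\lfloor m/2\rfloor$ in Theorem \ref{thm:main}. For the other lower bound, take $m=2n+2$.
\end{IEEEproof}

The predictor can also adapt to an unknown class.

\begin{cor}\label{cor:adapt}
Let $\cP_1,\cP_2,\dots$ be classes with $\sup_mB_m(\cP_s)\le\beta_s<\infty$, and let $\pi_s>0$ satisfy $\sum_s\pi_s\le1$. For each $n$, a single predictor has worst-case batch regret at most $8\big(\beta_s+2\log\frac1{\pi_s}\big)/(n+1)$ against $\cP_s$, for all $s$.
\end{cor}
\begin{IEEEproof}
Run the same construction with $M_m$ replaced by $\sup_s\pi_s^2e^{-\beta_s}M_m^{(s)}$, where $M_m^{(s)}$ is the maximized likelihood of $\cP_s$. For every $q$, the normalizing constant in \eqref{eq:tilt} is at most $\sum_s\pi_s\le1$. The case $m=1$ shows that the normalizing constant of the initial predictor is also at most $1$. So for $p\in\cP_s$, the initial bound and \eqref{eq:half} hold with $\beta_s+2\log\frac1{\pi_s}$ in place of $B_1$ and $B_m$.
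\end{IEEEproof}

\section{Algebraic classes}
For $q$ of full support, the sum in \eqref{eq:B} is the expected square root of the maximized likelihood ratio under $q^{\otimes m}$. We have to bound it uniformly in $q$ and $m$. A quadratic expansion of the log-likelihood is not available in general, since probabilities may vanish and parameters may be unidentifiable. We use linear algebra instead. The \emph{Hilbert function} of $\cP$ is
\begin{equation}
h(j)=\dim\operatorname{span}\{p^{\otimes j}:p\in\cP\},\qquad h(0)=1 .
\end{equation}

\begin{thm}\label{thm:hilbert}
For every class $\cP$ and every $m\ge1$,
\begin{equation}
B_m\le2\log\Big(4\sum_{j=0}^\infty h(j)\,e^{-j/88}\Big).
\end{equation}
\end{thm}
\begin{IEEEproof}
By continuity we may assume that $q$ has full support. All expectations are under $q^{\otimes m}$. For $p\in\cP$, put
\begin{equation}
f_p=\frac pq-1,\qquad\Lambda_p=\prod_{i=1}^m\big(1+f_p(\bm X_i)\big),\qquad\lambda_p=m\sum_{\bm x}\big(\sqrt{p(\bm x)}-\sqrt{q(\bm x)}\big)^2 .
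\end{equation}
We must bound $\E\sup_p\Lambda_p^{1/2}$. For a single $p$,
\begin{equation}\label{eq:single}
\E\Lambda_p^{1/2}=\Big(1-\frac{\lambda_p}{2m}\Big)^m\le e^{-\lambda_p/2}.
\end{equation}

\emph{Step 1: suprema in a space of small dimension.} Let $\mathcal F$ be a bounded family of real functions on $\Omega^m$ whose span has dimension $r$. Then
\begin{equation}\label{eq:span}
\E\sup_{F\in\mathcal F}|F|^{1/2}\le r\sup_{F\in\mathcal F}\E|F|^{1/2}.
\end{equation}
To see this, choose $F_1,\dots,F_r$ in the closure of $\mathcal F$ with the largest absolute determinant in some basis of the span. By Cramer's rule, each $F\in\mathcal F$ is a combination of them with coefficients in $[-1,1]$. Thus $|F|^{1/2}\le\sum_i|F_i|^{1/2}$ pointwise, and \eqref{eq:span} follows.

\emph{Step 2: terms of high degree are small.} Define $\Lambda_p^{(j)}$ by
\begin{equation}
\prod_{i=1}^m\big(1+\zeta f_p(\bm X_i)\big)=\sum_{j\ge0}\zeta^j\Lambda_p^{(j)},\qquad\zeta\in\mathbb C,
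\end{equation}
and let $\Lambda_p^{\le j}=\sum_{i\le j}\Lambda_p^{(i)}$. Every complex $w$ satisfies $|1+w|\le1+\operatorname{Re}w+\min(|w|^2/2,\,2|w|)$. If $f=u^2-1$ with $u\ge0$, then
\begin{equation}
\min(2f^2,\,4|f|)\le(8+4\sqrt3)(u-1)^2\le15(u-1)^2,
\end{equation}
as one sees by using the first term for $u\le\sqrt3$ and the second for $u\ge\sqrt3$. Since $\E f_p(\bm X_1)=0$, we get $\E|1+\zeta f_p(\bm X_1)|\le1+15\lambda_p/m$ for $|\zeta|=2$. Cauchy's integral formula on this circle and independence give
\begin{equation}\label{eq:cauchy}
\E|\Lambda_p^{(j)}|\le2^{-j}e^{15\lambda_p}.
\end{equation}

Let $K_p=\lceil44\lambda_p\rceil$, so that $e^{15\lambda_p}\le2^{K_p/2}$. By \eqref{eq:cauchy} and Jensen's inequality,
\begin{equation}\label{eq:high}
\E|\Lambda_p^{(j)}|^{1/2}\le2^{-j/4}\qquad\text{if }j>K_p .
\end{equation}
Summing \eqref{eq:cauchy} over $j>K_p$ gives $\E|\Lambda_p-\Lambda_p^{\le K_p}|\le2^{-K_p/2}$. Together with \eqref{eq:single} and $\lambda_p\ge(K_p-1)/44$, this yields
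\begin{equation}\label{eq:low}
\E|\Lambda_p^{\le j}|^{1/2}\le e^{-(j-1)/88}+2^{-j/4}\qquad\text{if }j=K_p .
\end{equation}

\emph{Step 3: summation.} The square root is subadditive, so
\begin{equation}
\sup_p\Lambda_p^{1/2}\le\sum_{j\ge0}\Big(\sup_{p:K_p=j}|\Lambda_p^{\le j}|^{1/2}+\sup_{p:K_p<j}|\Lambda_p^{(j)}|^{1/2}\Big),
\end{equation}
where empty suprema are zero. Both $\Lambda_p^{\le j}$ and $\Lambda_p^{(j)}$ are polynomials of degree at most $j$ in the entries of $p$. For $i\le j$, $p^{\otimes i}$ is a marginal of $p^{\otimes j}$. Hence both are images of $p^{\otimes j}$ under linear maps that do not depend on $p$, and each of the two families spans a space of dimension at most $h(j)$. By \eqref{eq:span}, \eqref{eq:high} and \eqref{eq:low},
\begin{equation}
\E\sup_p\Lambda_p^{1/2}\le\sum_{j\ge0}h(j)\big(e^{-(j-1)/88}+2\cdot2^{-j/4}\big)\le4\sum_{j\ge0}h(j)e^{-j/88}.
\end{equation}
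\end{IEEEproof}

\begin{cor}\label{cor:poly}
Let $d,g\ge1$, and let $\cP=\{p_\theta:\theta\in\Theta\}$ for an arbitrary set $\Theta\subseteq\mathbb R^d$. Suppose that each $p_\theta(\bm x)$ is a polynomial in $\theta$ of degree at most $g$. Then $\sup_mB_m\le2d\log(89g)+12$, and for every $n\ge0$
\begin{equation}
R_n\le\frac{16\,d\log(89g)+96}{n+1}.
\end{equation}
\end{cor}
\begin{IEEEproof}
The tensor $p_\theta^{\otimes j}$ is a polynomial in $\theta$ of degree at most $gj$, and lies in the span of its coefficients. Hence $h(j)\le\binom{d+gj}d\le g^d\binom{d+j}d$. Moreover,
\begin{equation}
\sum_{j\ge0}\binom{d+j}de^{-j/88}=(1-e^{-1/88})^{-d-1}\le89^{d+1}.
\end{equation}
Since $2\log(4\cdot89)<12$, Theorem \ref{thm:hilbert} and \eqref{eq:main} give the claims.
\end{IEEEproof}

\emph{Remark.} A parametrization is not essential. If $\cP$ lies in a projective variety of pure dimension $d$ and degree $\Delta$, then $h(j)\le\Delta\binom{d+j}d$ by Chardin's bound \cite{chardin}. The same proof gives $R_n\le(16d\log89+16\log\Delta+96)/(n+1)$.

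\section{Memoryless sources}
In this section $\cP$ is the class of all memoryless sources on $\mathcal X$, and $d=k-1$. Corollary \ref{cor:poly} applies with $g=\ell$, but here the dependence on $\ell$ can be removed.

We first note that the add-$\beta$ predictor of \cite{bg1} is not robust. For $k=2$ it is the conditional law of the $\mathrm{Beta}(\beta,\beta)$ mixture. For fixed $\beta>0$ and $n\ge1$, the log-probability that this mixture gives to at most $n+1$ batches is within $O(\log\ell)$ of their maximized log-likelihood. Take one batch of ones and $n$ batches of zeros, and let $\psi(x)=x\log x-(x-1)\log(x-1)$. The maximized log-likelihood is $-\ell\psi(n+1)$ for the whole corpus, $0$ without the batch of ones, and $-\ell\psi(n)$ without one batch of zeros. The regret on this corpus is therefore
\begin{equation}
\frac{n\ell}{n+1}\big(\psi(n+1)-\psi(n)\big)+O(\log\ell)\ \ge\ \frac{\ell\log2}{n+1}-O(\log\ell).
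\end{equation}

We use a different predictor. Let $t_a$ and $c_a$ be the numbers of occurrences of the letter $a$ in $\bm x^n$ and in $\bm y$, and define
\begin{equation}\label{eq:smp}
\hat p(\bm y|\bm x^n)=\frac1Z\prod_{a\in\mathcal X}\Big(\frac{t_a+c_a}{(n+1)\ell}\Big)^{c_a},
\end{equation}
where $Z$ is the normalizing constant. This is Shtarkov's predictor for $n=0$ and Laplace's rule for $\ell=1$.

\begin{thm}\label{thm:iid}
For all $n,\ell\ge1$, the predictor \eqref{eq:smp} has regret at most $d\log(1+\frac1n)$ on every corpus. For fixed $k$ and $n\ell\to\infty$,
\begin{equation}
R_n=(1+o(1))\,d\log\Big(1+\frac1n\Big).
\end{equation}
\end{thm}
\begin{IEEEproof}
We compute $Z$; the resulting identity is known \cite{agrawal,guo}. Let $T=T(\zeta)$ be the power series with $T=\zeta e^T$. Lagrange inversion states that $[\zeta^c]\,F(T)/(1-T)=[u^c]\,F(u)e^{cu}$ for every power series $F$. In particular, $\sum_c(t+c)^c\zeta^c/c!=e^{tT}/(1-T)$. Multiply these series over the $k$ letters, use $\sum_at_a=n\ell$, and apply the inversion formula again:
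\begin{align}
Z&=\frac{\ell!}{((n+1)\ell)^\ell}\,[\zeta^\ell]\frac{e^{n\ell T}}{(1-T)^{d+1}}
=\frac{\ell!}{((n+1)\ell)^\ell}\,[u^\ell]\frac{e^{(n+1)\ell u}}{(1-u)^d}\notag\\
&=\sum_{j=0}^\ell\binom{d+j-1}j\frac{\ell!}{(\ell-j)!\,\ell^j}\,\frac1{(n+1)^j}
\le\Big(1-\frac1{n+1}\Big)^{-d}.
\end{align}
Thus $Z$ does not depend on the training data. If $p$ is the maximum likelihood source for the whole corpus, then $\hat p(\bm x_i|\bm x_{-i})=p(\bm x_i)/Z$ for every $i$. So the regret equals $\log Z\le d\log(1+\frac1n)$. The matching lower bound is proved in the Appendix.
\end{IEEEproof}

For $k=2$, this is twice the value $\frac12\log(1+\frac1n)$ found in \cite[Theorem 1]{bg1} for well-specified sources away from the boundary of the simplex.

\section{First-order Markov sources}
We begin with Markov and hidden Markov sources whose initial, transition and emission probabilities are unrestricted.

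\begin{thm}\label{thm:hmm}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item For all $k\ge2$, $\ell\ge1$ and $n\ge0$, a single predictor has worst-case batch regret at most $Cs(s+k)\log(2\ell)/(n+1)$ against the hidden Markov sources with $s$ states, for all $s\ge1$.
\item Let $k\ge3$, and let $\cP$ be the class of all first-order Markov sources, or of all hidden Markov sources with $k$ states. There is $\ell_0(k)$ such that, for all $\ell\ge\ell_0(k)$ and all $n\ge0$,
\begin{equation}
c\,\frac{k^2\log\ell}{n+1}\le\bar R_n\le R_n\le C\,\frac{k^2\log\ell}{n+1}.
\end{equation}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The batch probabilities of a hidden Markov source with $s$ states are polynomials of degree at most $2\ell$ in at most $s(s+k)$ parameters. The first claim follows from Corollaries \ref{cor:adapt} and \ref{cor:poly} with $\pi_s=2^{-s}$. It implies the upper bounds in the second claim, since a Markov source is a hidden Markov source with $k$ states.

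For the lower bound, let $\alpha=1/(n+1)$ and make one letter absorbing. The source $p$ starts at this letter with probability $1-\alpha$. Otherwise it follows a Markov source $\tilde p$ on the other $k-1$ letters. With probability $(1-\alpha)^n\ge1/e$, all training batches consist of the absorbing letter, and the predictor outputs a fixed distribution $q$. Let $\tilde q$ be $q$ conditioned on the batches that avoid this letter. The chain rule gives $D(p\|q)\ge\alpha D(\tilde p\|\tilde q)$, so
\begin{equation}
\bar R_n\ge\frac1{e(n+1)}\inf_{\tilde q}\sup_{\tilde p}D(\tilde p\|\tilde q).
\end{equation}
The last factor is the minimax redundancy of first-order Markov sources on $k-1$ letters. It equals $\big(\frac{(k-1)(k-2)}2+o(1)\big)\log\ell$ as $\ell\to\infty$ \cite{davisson}.
\end{IEEEproof}

In particular, the order $d\log g$ in Corollary \ref{cor:poly} cannot be improved in general. The factor $\log\ell$ disappears when the models have uniformly positive transitions, as in \cite[Theorem 5]{bg1}. The next theorem restricts only the models, and the data remain arbitrary.

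\begin{thm}\label{thm:markov}
Fix $k\ge2$ and $0<\delta<1/k$, and let $d=k(k-1)$. Let $\cP$ be the class of first-order Markov sources with a uniform first symbol and all transition probabilities at least $\delta$. For $n\ge1$, $\ell\ge2$ and $n\ell\to\infty$,
\begin{equation}
R_n=(1+o(1))\,d\log\Big(1+\frac1n\Big),\qquad\bar R_n=(1+o(1))\,\frac d2\log\Big(1+\frac1n\Big).
\end{equation}
The well-specified minimax batch regret has the same asymptotics as $\bar R_n$.
\end{thm}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\emph{Remark.} For this class, misspecification costs nothing to first order if the batches are i.i.d., and a worst-case corpus costs a factor of two. For fixed $n$, the predictor attaining $R_n$ is the add-one rule with the training counts multiplied by $n/(2n+1)$, mixed with two fallback codes of vanishing weight.

\appendix
We prove Theorem \ref{thm:markov} and the lower bound in Theorem \ref{thm:iid}. By passing to subsequences, it suffices to treat two cases: (a) $n$ is fixed and $\ell\to\infty$; (b) $n\to\infty$ and $\ell$ is arbitrary.

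\subsection{An expansion for typical data}
A \emph{group} $\bm y$ consists of $m$ batches and contains $L=m(\ell-1)$ transitions. Limits in this subsection are taken as $L\to\infty$, uniformly in $m$ and $\ell$. Let $c_{ab}(\bm y)$ count the transitions from $a$ to $b$, and put $c_a=\sum_bc_{ab}$. Let $\Theta_\delta$ be the set of allowed transition matrices. A group has probability $p_\theta(\bm y)=k^{-m}\theta^{c(\bm y)}$, where $\theta^c=\prod_{a,b}\theta_{ab}^{c_{ab}}$. For $\theta\in\Theta_\delta$, the means of the counts satisfy $\bar c_{ab}=\bar c_a\theta_{ab}$ and $\bar c_a\ge\delta L$.

Call $\bm y$ \emph{typical} for $\theta$ if $|c_{ab}-\bar c_{ab}|\le\sqrt L\log L$ for all $a,b$. Each transition contracts total variation by a factor of at most $1-k\delta$, so the Doob martingale of $c_{ab}$ has bounded increments. By Azuma's inequality, there is $\eta=\eta(k,\delta)>0$ such that
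\begin{equation}\label{eq:atyp}
p_\theta(\bm y\text{ is not typical for }\theta)\le2k^2e^{-\eta\log^2L}.
\end{equation}

Define $z_{ab}(\bm y)=(c_{ab}-c_a\theta_{ab})/\sqrt{\bar c_{ab}}$. The vector $z$ lies in the $d$-dimensional space given by $\sum_b\sqrt{\theta_{ab}}\,z_{ab}=0$ for all $a$. Under $p_\theta$, its numerators are sums of bounded martingale differences. Their predictable covariance is $c_a(\theta_{ab}\mathbf 1_{b=b'}-\theta_{ab}\theta_{ab'})$ within a row and zero between rows. Since $c_a/\bar c_a\to1$ in probability, the martingale central limit theorem shows that $z$ tends in law to a standard Gaussian vector on that space.

For real $c_{ab}\ge0$, let $A(c)=\int\vartheta^c\,d\vartheta$, with the uniform probability measure on all transition matrices. Take a fixed number of groups $\bm y_i$ that are typical for $\theta$, and fixed weights $w_i\ge0$ with sum $W>0$. Put $c=\sum_iw_ic(\bm y_i)$, $z_i=z(\bm y_i)$ and $\hat\theta_{ab}=c_{ab}/c_a$. Both $\hat\theta-\theta$ and $c_a/(W\bar c_a)-1$ are $O(L^{-1/2}\log L)$. Taylor's formula gives
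\begin{equation}\label{eq:wilks}
\log\frac{\hat\theta^c}{\theta^c}=\frac{|\sum_iw_iz_i|^2}{2W}+O(L^{-1/2}\log^3L).
\end{equation}
Stirling's formula gives
\begin{equation}
A(c)=\prod_a\frac{(k-1)!\prod_b\Gamma(c_{ab}+1)}{\Gamma(c_a+k)}
=(1+o(1))\,\hat\theta^c\prod_a\Big[(k-1)!\Big(\frac{2\pi}{c_a}\Big)^{\frac{k-1}2}\prod_b\hat\theta_{ab}^{1/2}\Big].
\end{equation}
Hence, with $\kappa$ depending only on $\theta$, $m$ and $\ell$,
\begin{equation}\label{eq:lap}
\log\frac{A(c)}{\theta^c}=\frac{|\sum_iw_iz_i|^2}{2W}-\frac d2\log W+\kappa+o(1),
\end{equation}
uniformly over $\theta\in\Theta_\delta$ and over typical groups.

\subsection{Upper bounds in Theorem \ref{thm:markov}}
Fix an integer $r\ge1$ and $\gamma>0$. We first predict one group from $r$ training groups with total counts $t$. Let
\begin{equation}
q_\gamma(\bm y|\bm y^r)=k^{-m}\,\frac{A(\gamma t+c(\bm y))}{A(\gamma t)}.
\end{equation}
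This is the add-one rule with the training counts multiplied by $\gamma$. Define two fallback distributions by
\begin{equation}
v_1(\bm y)\propto\sup_{\theta\in\Theta_\delta}p_\theta(\bm y),\qquad v_2(\bm y)\propto\sup_{\theta\in\Theta_\delta}p_\theta(\bm y)\mathbf 1\{\bm y\text{ is not typical for }\theta\},
\end{equation}
with $v_2=v_1$ if the second function vanishes identically. Both functions depend on $\bm y$ only through its counts, which take at most $(L+1)^{k^2}$ values. So the first normalizing constant is at most $(L+1)^{k^2}$. By \eqref{eq:atyp}, the second is at most $2k^2(L+1)^{k^2}e^{-\eta\log^2L}$. Our predictor is $(1-2/L)\,q_\gamma+(v_1+v_2)/L$.

Fix $\theta\in\Theta_\delta$ and a corpus of $r+1$ groups. If some group is not typical for $\theta$, use $v_2$ for that group and $v_1$ for the others. The total regret against $p_\theta$ is then at most $O(\log L)-\eta\log^2L$, which is negative for large $L$.

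Suppose now that all groups are typical. Let $\bar z$ be the mean of $z_1,\dots,z_{r+1}$, and put $u_i=z_i-\bar z$ and $V=\frac1{r+1}\sum_i|u_i|^2$. By \eqref{eq:lap},
\begin{equation}\label{eq:one}
\log\frac{p_\theta(\bm y_i)}{q_\gamma(\bm y_i|\bm y_{-i})}=\frac d2\log\Big(1+\frac1{\gamma r}\Big)+\frac{\gamma|r\bar z-u_i|^2}{2r}-\frac{|(\gamma r+1)\bar z+(1-\gamma)u_i|^2}{2(\gamma r+1)}+o(1).
\end{equation}
Since $\sum_iu_i=0$, the average of \eqref{eq:one} over $i$ is
\begin{equation}\label{eq:avg}
\frac d2\log\Big(1+\frac1{\gamma r}\Big)-\frac{|\bar z|^2}2+\frac{\gamma(2r+1)-r}{2r(\gamma r+1)}\,V+o(1).
\end{equation}

For the worst-case regret, take $\gamma=r/(2r+1)$. The coefficient of $V$ vanishes, and \eqref{eq:avg} is at most $d\log(1+1/r)+o(1)$.

For the agnostic regret, take $\gamma=1$, so that the coefficient of $V$ is $1/(2r)$. Groups that are i.i.d.\ remain i.i.d.\ when conditioned on all being typical. Let $\sigma^2$ be the trace of the covariance of $z_1$ under this conditioning. Then $\E V=r\sigma^2/(r+1)$ and $\E|\bar z|^2\ge\sigma^2/(r+1)$. So the conditional mean of \eqref{eq:avg} is at most $\frac d2\log(1+1/r)+o(1)$. The regret is negative on the complementary event, so the same bound holds unconditionally.

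In case (a), take $m=1$ and $r=n$. In case (b), take $m=\lfloor(n+1)/(r+1)\rfloor$. Disjoint groups of exchangeable batches are exchangeable, and groups of i.i.d.\ batches are i.i.d. Lemma \ref{lem:otb} therefore turns each group predictor into a batch predictor and divides its bound by $m$. Thus $\limsup nR_n\le(r+1)\,d\log(1+1/r)$, and $\limsup n\bar R_n$ is at most half of this. Letting $r\to\infty$ gives the upper bounds.

\subsection{Lower bounds in Theorems \ref{thm:iid} and \ref{thm:markov}}
\emph{Well-specified regret.} Draw $\theta$ uniformly from $\Theta_\delta$, and draw the batches independently from $p_\theta$. The Bayes regret with $t$ training batches is $\rho_t=H(\bm X_{t+1}|\bm X^t)-H(\bm X_1|\theta)$, which is nonincreasing in $t$.

The Bayes predictor of one group from $r$ groups is $q_1$ times a ratio of two Dirichlet posterior probabilities of $\Theta_\delta$. For $\theta$ in the interior of $\Theta_\delta$, both tend to $1$ in probability. By \eqref{eq:lap}, the pointwise regret of this predictor tends in law to
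\begin{equation}
\frac d2\log\Big(1+\frac1r\Big)+\frac{|z_1+\dots+z_r|^2}{2r}-\frac{|z_1+\dots+z_{r+1}|^2}{2(r+1)}
\end{equation}
with independent standard Gaussian $z_i$. The limit has mean $\frac d2\log(1+1/r)$. The negative parts of the regrets are uniformly integrable, because $\E_\theta[\hat p/p_\theta]\le1$ for every predictor. Apply Fatou's lemma first for fixed $\theta$, and then to the nonnegative expected regrets as functions of $\theta$. This gives
\begin{equation}
\sum_{t=rm}^{rm+m-1}\rho_t\ge\frac d2\log\Big(1+\frac1r\Big)-o(1).
\end{equation}
The sum is at most $m\rho_n$ if $rm\ge n$. In case (a), take $m=1$ and $r=n$. In case (b), take $m=\lceil n/r\rceil$ and then let $r\to\infty$. In both cases $\rho_n\ge(1-o(1))\frac d2\log(1+1/n)$. This bounds the well-specified minimax regret from below, and hence also $\bar R_n$.

\emph{Worst-case regret, case (b).} Put $N=n+1$. Averaging \eqref{eq:def} over the same Bayes mixture gives
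\begin{equation}
R_n\ge\rho_n+\frac1N\,\E\log\frac{M_N(\bm X^N)}{p_\theta^{\otimes N}(\bm X^N)}.
\end{equation}
The logarithm is nonnegative. For interior $\theta$, we have $\hat\theta\in\Theta_\delta$ with probability tending to $1$. So by \eqref{eq:wilks}, applied to one group of $N$ batches, the logarithm tends in law to $\chi^2_d/2$. Fatou's lemma gives $\liminf nR_n\ge\frac d2+\frac d2=d$.

\emph{Worst-case regret, case (a).} A predictor with worst-case regret $R$ satisfies $M_N(\bm x^N)^{1/N}\le e^R\prod_i\hat p(\bm x_i|\bm x_{-i})^{1/N}$. Let $f\ge0$ be a function on $\Omega^n$. Multiply by $\prod_if(\bm x_{-i})^{1/N}$, apply the arithmetic--geometric mean inequality to the right-hand side, and sum over corpora. This gives
\begin{equation}
\sum_{\bm x^N}M_N(\bm x^N)^{1/N}\prod_{i=1}^Nf(\bm x_{-i})^{1/N}\le e^{R_n}\sum_{\bm x^n}f(\bm x^n).
\end{equation}
Fix an interior $\theta$ and take $f(\bm x^n)=p_\theta^{\otimes n}(\bm x^n)\,\phi(z(\bm x_1),\dots,z(\bm x_n))$, with $\phi$ positive, bounded and continuous. By \eqref{eq:wilks}, the central limit theorem and Fatou's lemma,
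\begin{equation}\label{eq:gauss}
\liminf_{\ell\to\infty}e^{R_n}\ge\frac{\E\big[e^{|\bar z|^2/2}\prod_{i=1}^N\phi(z_{-i})^{1/N}\big]}{\E\,\phi(z_1,\dots,z_n)}.
\end{equation}
Here $z_1,\dots,z_N$ are independent standard Gaussian vectors in $\mathbb R^d$, and $\bar z$ is their mean. By monotone convergence, \eqref{eq:gauss} extends to every positive continuous $\phi$ with finite mean.

Let $S=\sum_i|z_i-\bar z|^2$, and let $\bar z_{-i}$ and $S_{-i}$ be the mean and the centered sum of squares of $z_{-i}$. Then
\begin{equation}
\frac1N\sum_iS_{-i}=\frac{n-1}n\,S,\qquad\frac1N\sum_i|\bar z_{-i}|^2=|\bar z|^2+\frac S{Nn^2}.
\end{equation}
Put $a=n/N$ and $a_\epsilon=a+\epsilon/(Nn^2)$ for $\epsilon>0$. Choose $\phi$ so that $\phi(z_{-i})$ times the Gaussian density of $z_{-i}$ equals $\exp(-\frac a2S_{-i}-\frac\epsilon2|\bar z_{-i}|^2)$. The denominator in \eqref{eq:gauss} is $(2\pi/a)^{(n-1)d/2}(2\pi n/\epsilon)^{d/2}$. Since $\frac1N+a\frac{n-1}n=a$, the numerator is
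\begin{equation}
(2\pi)^{-d/2}\int\exp\Big(-\frac{a_\epsilon}2S-\frac\epsilon2|\bar z|^2\Big)dz=(2\pi)^{-d/2}\Big(\frac{2\pi}{a_\epsilon}\Big)^{nd/2}\Big(\frac{2\pi N}\epsilon\Big)^{d/2}.
\end{equation}
As $\epsilon\to0$, the ratio tends to $(N/(na))^{d/2}=(1+1/n)^d$. This completes the proof of Theorem \ref{thm:markov}.

For the lower bound in Theorem \ref{thm:iid}, restrict the class to memoryless sources whose letter probabilities are at least $1/(2k)$. This cannot increase $R_n$. Subsections A and C then apply with a single row of letter counts, $L=m\ell$ and $d=k-1$, and with the factor $k^{-m}$ omitted from $p_\theta$ and $q_1$.
\end{document}
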